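# Initial values and moment convergence for the weighted bootstrap in GARCH models

Claude

*Autonomous unpublished manuscript*

## Abstract

The quasi maximum likelihood estimator (QMLE) of a strictly stationary GARCH($p,q$) process and its weighted bootstrap version have normal limits that do not depend on the initial values of the variance recursion. We ask whether their covariance matrices converge too, and find that the initial values decide this. We assume a compact parameter space, standard identifiability conditions, a volatility with tail index $a$, and innovations with a finite fourth moment and a density that is positive and continuous at zero.

For $p\ge1$ and the usual bootstrap weights, the normalized covariance matrix tends to that of the limit law if and only if $a>2$ when the initial values are constants, $a\ge2$ when they are the mean of all squared observations, and $a>1$ when they are the first squared observation. With the mean of the first two squared observations it always does. For constants and for means of fixed length we find the threshold for every moment, given enough moments of the innovations. For constants we also compute the excess variance, under mild extra conditions. Finally, the conditional bootstrap covariance matrix consistently estimates the limiting one, up to the usual factor, with no moment condition on the observations.

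## 1 Introduction

We study the moments of parameter estimators in the following model.

**Definition 1.** Let $q\ge1$, $p\ge0$, and let $(\eta_t)_{t\in\mathbb Z}$ be i.i.d. with mean 0 and variance 1. A GARCH($p,q$) process satisfies
$$X_t=\sigma_t\eta_t,\qquad \sigma_t^2=\omega_0+\sum_{i=1}^q\alpha_{0i}X_{t-i}^2+\sum_{j=1}^p\beta_{0j}\sigma_{t-j}^2. \tag{1}$$

The Gaussian QMLE is asymptotically normal without moment conditions on $X_t$ (Berkes et al., 2003; Francq and Zakoïan, 2004). One step of the proof shows that the initial values used to compute the likelihood do not affect the limit. Section 2 recalls this theory.

Varga and Zempléni (2012) attached random weights to the terms of the likelihood. They showed that this multiplies the limiting covariance matrix by $\gamma$, the limiting second moment of a weight. Mukherjee (2020) proved conditional validity of such bootstraps for a class of M-estimators. To test their theorem, Varga and Zempléni simulated the covariance matrices of both estimators and compared the ratio with $\gamma=2$. They reported slow convergence and, for heavy-tailed innovations, occasional very large errors.

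A limit law does not imply convergence of covariance matrices. Their experiment therefore raises a question: *when do these matrices converge to the predicted limits, and is their ratio really $\gamma$?*

The earlier results that we know give sufficient conditions only. The closest is Proposition 1 of Bardet et al. (2021). For a class of models that includes GARCH, it bounds a moment of order above $8/3$ of the normalized error. It requires more than eight moments of the process and an assumed moment bound for the inverse Hessian.

General criteria for moment convergence are due to Nishiyama (2010) and Yoshida (2011). Kato (2011) and Cheng (2015) treat the bootstrap with independent data. Gonçalves et al. (2023) prove consistency of bootstrap variances for time series QMLEs under general moment and dependence conditions. The influence of initial values on GARCH estimates has been studied by simulation (Pelagatti and Lisi, 2009).

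Section 3 gives necessary and sufficient conditions, under the standard assumptions and a tail condition that holds for Gaussian and Student innovations. The results include the ordinary QMLE. The mechanism is that a single early term of the likelihood can outweigh all the others, with a probability that decays only polynomially in $n$. The exponent depends on the initial values.

Section 4 contains examples. In one of them the variance ratio tends to $\sqrt\pi/2$ although $\gamma=2$. Section 5 concludes, and the Appendix contains the proofs.

## 2 GARCH models

Write $\theta=(\omega,\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p)^T$, and let $\theta_0$ be the true value. The vector
$$z_t=(X_t^2,\dots,X_{t-q+1}^2,\sigma_t^2,\dots,\sigma_{t-p+1}^2)^T$$
satisfies $z_t=b_t+A_tz_{t-1}$, where $b_t$ and $A_t$ have nonnegative entries that depend only on $\eta_t$. We observe $X_1,\dots,X_n$ from the strictly stationary solution and make the standard assumptions.

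- **A1:** $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$ is compact, and $\theta_0$ is in its interior.
- **A2:** The top Lyapunov exponent of $(A_t)$ is negative, and $\sum_j\beta_j<1$ on $\Theta$.
- **A3:** $\eta_t^2$ is nondegenerate, and $\kappa_\eta=E\eta_t^4<\infty$.
- **A4:** If $p>0$, the polynomials $\sum_i\alpha_{0i}z^i$ and $1-\sum_j\beta_{0j}z^j$ have no common root.

By A1, all coordinates of $\theta_0$ are positive. For $t\geq 1$ put $x_t=X_t$ and
$$\tilde\sigma_t^2(\theta)=\omega+\sum_{i=1}^q\alpha_ix_{t-i}^2+\sum_{j=1}^p\beta_j\tilde\sigma_{t-j}^2(\theta),\qquad \tilde l_t(\theta)=\frac{X_t^2}{\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t^2(\theta).$$
Let $v_m=m^{-1}\sum_{t=1}^mX_t^2$. We consider three ways to choose the initial values $x_0^2,\dots,x_{1-q}^2,\tilde\sigma_0^2,\dots,\tilde\sigma_{1-p}^2$.

- **Rule 0:** they are nonnegative constants.
- **Rule $m$**, for fixed $m\ge1$: they all equal $v_m$. Varga and Zempléni (2012) use rule 1.
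- **Full-sample rule:** they all equal $v_n$.

The QMLE $\hat\theta_n$ is any measurable minimizer of $\sum_{t\le n}\tilde l_t$ over $\Theta$. Under A1–A4, $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $N(0,\Sigma)$, where
$$\Sigma=(\kappa_\eta-1)J^{-1},\qquad J=E\,d_td_t^T,\qquad d_t=\nabla\sigma_t^2(\theta_0)/\sigma_t^2.$$
Here $\sigma_t^2(\theta)$ is the stationary solution of the variance recursion. See Francq and Zakoïan (2004), or Lemma 5 below for all three rules.

Our thresholds involve one more assumption. The sign $\asymp$ means that the ratio of the two sides stays between positive constants.

- **A5:** For some $a>0$, $P(\sigma_t>x)\asymp x^{-a}$ and $P(|\eta_t|\le1/x)\asymp1/x$ as $x\to\infty$.

The second part holds if $\eta_t$ has a density that is positive and continuous at zero. For the first, suppose that $\eta_t$ has a positive density on $\mathbb R$ and that $\{h>0:E|\eta_t|^h<\infty\}$ is open. Then $x^aP(\sigma_t>x)$ and $x^aP(|X_t|>x)$ have finite positive limits for some $a>0$ (Basrak et al., 2002, Section 3).

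Under A5, $a>1$ is equivalent to $E|X_t|<\infty$. Likewise $a>2$ is equivalent to $EX_t^2<\infty$, that is, to $\sum_i\alpha_{0i}+\sum_j\beta_{0j}<1$.

## 3 Bootstrap methods

### 3.1 Weighted bootstrap

We impose the following conditions on the weights.

- **B1:** $\tau_{n1},\dots,\tau_{nn}$ are nonnegative, exchangeable and independent of the process, with $E\tau_{n1}=1$.
- **B2:** $\sup_nE\tau_{n1}^k<\infty$ for every $k>0$.
- **B3:** $P(|n^{-1}\sum_t\tau_{nt}-1|>\varepsilon)=O(n^{-k})$ for all $\varepsilon,k>0$, and $n^{-1}\sum_t\tau_{nt}^2$ tends to a constant $\gamma$ in probability.

These conditions cover the three schemes listed by Varga and Zempléni: multinomial, i.i.d. Exp(1) and i.i.d. $\Gamma(n,n)$ weights. The bootstrap QMLE $\hat\theta_n^*$ is any measurable minimizer over $\Theta$ of
$$I_n^*(\theta)=\frac1n\sum_{t=1}^n\tau_{nt}\tilde l_t(\theta). \tag{2}$$
The choice $\tau_{nt}\equiv1$ is allowed. It gives the ordinary QMLE, with $\gamma=1$.

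Put $Z_n=\sqrt n(\hat\theta_n^*-\theta_0)$, and let $Z\sim N(0,\gamma\Sigma)$ be its limit in distribution. In this subsection, expectations are over both the data and the weights. For rule $m\ge0$ define
$$r_0=\begin{cases}\infty&\text{if }p=0\text{ and }m\ge q,\\ a+m&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Assume A1–A5, B1–B3 and rule $m\ge0$. Let $r>0$ and $E|\eta_t|^{r+2}<\infty$.*

*(a) If $r<r_0$, then $|Z_n|^r$ is uniformly integrable, so $E|Z_n|^r\to E|Z|^r$.*

*(b) If $r=r_0$, then $E|Z|^r<\liminf E|Z_n|^r\le\limsup E|Z_n|^r<\infty$.*

*(c) If $r>r_0$, then $E|Z_n|^r\asymp n^{(r-r_0)/2}$.*

Thus, when $p\geq1$, each observation in the initial average gains exactly one moment. For covariance matrices, the moment condition on the innovations is just A3.

**Theorem 2.** *Assume A1–A5 and B1–B3. Then $n\operatorname{Cov}(\hat\theta_n^*)\to\gamma\Sigma$ if and only if the condition in the table holds.*

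| Initial values | Condition |
|---|---|
| rule 0 | $a>2$ |
| full-sample rule | $a\ge2$ |
| rule 1 | $a>1$, or the model is ARCH(1) |
| rule $m\ge2$ | always satisfied |

*If the condition fails, then $\liminf n\operatorname{tr}\operatorname{Cov}(\hat\theta_n^*)>\gamma\operatorname{tr}\Sigma$.*

Under rule 0 we can identify the excess. Let
$$y=(1,x_0^2,\dots,x_{1-q}^2,\tilde\sigma_0^2,\dots,\tilde\sigma_{1-p}^2)^T,$$
so that $\tilde\sigma_1^2(\theta)=y^T\theta$. For zero initial values, $y^T\theta=\omega$. For $u\ge0$ define
$$L(\theta)=E\Big(\frac{X_t^2}{\sigma_t^2(\theta)}+\log\sigma_t^2(\theta)\Big),\qquad F_u(\theta)=L(\theta)+\frac u{y^T\theta}.$$
The function $L$ may take the value $+\infty$. It is lower semicontinuous by Fatou's lemma, so $F_u$ has a minimizer $\theta(u)\in\Theta$. Call a vector $\lambda$ *admissible* if, for almost every $u$, all minimizers give the same value of $\lambda^T\theta(u)$.

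**Theorem 3.** *Assume A1–A5 with $a\le2$, B1–B3 and rule 0. Suppose also that $P(|X_t|>x)\sim Kx^{-a}$ with $K>0$, that $\alpha_1>0$ on $\Theta$, and that $\tau_{n1}\to\tau$ in distribution. For every admissible $\lambda$,*
$$\operatorname{Var}(\lambda^T\hat\theta_n^*)=\frac{\gamma\,\lambda^T\Sigma\lambda}{n}+\frac{E(\tau^{a/2})\,\Delta(\lambda)}{n^{a/2}}+o(n^{-a/2}), \tag{3}$$
*where*
$$\Delta(\lambda)=\frac{Ka}2\int_0^\infty\{\lambda^T(\theta(u)-\theta_0)\}^2\,u^{-1-a/2}\,du<\infty.$$
*The vector $y$ is always admissible, and $\Delta(y)>0$. For Lebesgue almost every choice of the initial values, all vectors are admissible.*

In this setting, if $a<2$, then $\operatorname{Var}(y^T\hat\theta_n^*)/\operatorname{Var}(y^T\hat\theta_n)$ tends to $E\tau^{a/2}$. For nondegenerate $\tau$ this limit is below one, whereas $\gamma=E\tau^2$ is above one.

### 3.2 Bootstrap standard errors

Let $E^*$ denote expectation over the weights only. The next result does not need A5.

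**Theorem 4.** *Under A1–A4, B1–B3 and any of the three rules,*
$$nE^*(\hat\theta_n^*-\hat\theta_n)(\hat\theta_n^*-\hat\theta_n)^T\to(\gamma-1)\Sigma,\qquad \sqrt n\,E^*(\hat\theta_n^*-\hat\theta_n)\to0$$
*in probability.*

With $\gamma=2$, bootstrap standard errors therefore give asymptotically correct normal confidence intervals. The bootstrap covariance matrix consistently estimates the actual covariance matrix of the QMLE only under the condition of Theorem 2.

## 4 Examples

Let the innovations be Gaussian. For GARCH(1,1) and ARCH(1), the index $a$ is the positive root of $E(\alpha_0\eta_t^2+\beta_0)^{a/2}=1$ (see Mikosch and Stărică, 2000). When we use Theorem 3, we take $\alpha>0$ on $\Theta$.

**ARCH(1) with rule 1.** Here $r_0=\infty$, so all moments converge on a compact $\Theta$. This justifies the covariance comparison of Varga and Zempléni (2012) in the model they simulated. For every other order, the same comparison fails when $E|X_t|=\infty$.

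**Integrated GARCH(1,1).** If $\alpha_0+\beta_0=1$, then $a=2$. With zero initial values, $n\operatorname{Var}(\hat\omega_n)$ tends to $\Sigma_{11}+\Delta(y)$, which is strictly larger than the asymptotic variance. With rule 1 or the full-sample rule, it tends to $\Sigma_{11}$.

**ARCH(1) with $\alpha_0=\pi/2$ and zero initial value.** The process is strictly stationary and $a=1$. Although $\hat\omega_n$ is asymptotically normal at rate $\sqrt n$, its variance is of order $n^{-1/2}$. With Exp(1) weights,
$$\operatorname{Var}(\hat\omega_n^*)/\operatorname{Var}(\hat\omega_n)\to\Gamma(3/2)=\sqrt\pi/2.$$

**Compactness is needed.** Take ARCH(1) on $(0,\infty)\times[0,\infty)$, with multinomial weights and fixed $n\ge4$. With positive probability, exactly $\tau_{n2}$ and $\tau_{n4}$ are nonzero. For small $\varepsilon$, the event
$$X_1^2\in[\varepsilon,2\varepsilon],\quad X_2^2\in[1,1.1],\quad X_3^2\in[3\varepsilon,4\varepsilon],\quad X_4^2\in[1.2,1.3]$$
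has probability at least $c\varepsilon$. When both events occur, the two weighted observations are fitted exactly, with $\hat\omega_n^*\ge0.4$ and
$$\hat\alpha_n^*=\frac{X_4^2-X_2^2}{X_3^2-X_1^2}\ge\frac1{30\varepsilon}.$$
Hence $E\hat\alpha_n^*=\infty$.

## 5 Conclusions

Initial values leave the limit law of the QMLE and of its weighted bootstrap version unchanged, but they determine which moments converge. Under A1–A5 and B1–B3, starting the recursion from the mean of the first $m\ge2$ squared observations makes the covariance matrix converge for every tail index. Starting it from the mean of the whole sample does not.

We have computed the exact excess variance only for constant initial values. The residual bootstrap is not treated here.

## 6 Appendix

### Notation and known facts

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. We write $\tau_t=\tau_{nt}$, $\mathcal F_t=\sigma(\eta_i:i\le t)$ and $\underline\omega=\min_\Theta\omega$. We have
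$$\sigma_t^2(\theta)=c_0(\theta)+\sum_{i\ge1}c_i(\theta)X_{t-i}^2,$$
where $c_0=\omega/(1-\sum\beta_j)$ and $\sum_{i\ge1}c_iz^i=\sum\alpha_iz^i/(1-\sum\beta_jz^j)$. Let $l_t$ be $\tilde l_t$ with $\sigma_t^2(\theta)$ in place of $\tilde\sigma_t^2(\theta)$.

We use the following consequences of A1–A4, from Berkes et al. (2003, proof of Lemma 2.3) and Francq and Zakoïan (2004, proofs of Theorems 2.1 and 2.2). The matrix $J$ is positive definite. The value $L(\theta_0)$ is finite, and $L(\theta)>L(\theta_0)$ for $\theta\ne\theta_0$. For some $s,\rho\in(0,1)$,
$$E|z_t|^s<\infty,\qquad E\|A_j\cdots A_1\|^s\le C\rho^j, \tag{4}$$
$$\sup_\Theta c_i\le C\rho^{2i},\qquad\sup_\Theta|\tilde\sigma_t^2(\theta)-\sigma_t^2(\theta)|\le C\rho^t\Lambda_n. \tag{5}$$
Here $\Lambda_n$ is $1+\sum_{i\ge0}\rho^iX_{-i}^2$ plus the sum of the initial values. Under each rule, $E\Lambda_n^s\le Cn$.

Since all coefficients in (1) are positive, we also have
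$$\sigma_{t+1}^2\le C(1+\eta_t^2)\sigma_t^2. \tag{6}$$

Call a sequence of events *negligible* if its probability is $O(n^{-k})$ for every $k$. Put $T=\lceil\log^2n\rceil$ and
$$H_n=\frac1n\sum_{t\le T}\tau_t\tilde l_t,\qquad Q_n=\frac1n\sum_{T<t\le n}\tau_tl_t.$$
Outside a negligible event,
$$\sup_\Theta|I_n^*-H_n-Q_n|\le n^{-2},\qquad\frac1n\sum_{t\le T}\tau_t\Big(1+\sup_\Theta|\log\tilde\sigma_t^2|\Big)\le n^{-1/4}. \tag{7}$$
The first bound follows from $|\tilde l_t-l_t|\le C\rho^t\Lambda_n(1+X_t^2)$ and Markov's inequality with exponent $s/2$. The second follows from B2 and $P(\sup_\Theta\tilde\sigma_t^2>e^{\sqrt n})\le Cne^{-s\sqrt n}$.

We measure dependence by coupling, as in Wu (2005). Fix an independent copy of $(\eta_t)$. For $g_t=g(\eta_t,\eta_{t-1},\dots)$, obtain $g_t^{[j]}$ by replacing every $\eta_i$ with $i\le t-j$ by its copy. Say that $g_t$ has *short memory* if, for some $s'>0$, $E|g_t|^{s'}$ is finite and $E|g_t-g_t^{[j]}|^{s'}$ decays geometrically in $j$.

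By (4) and the recursion for $z_t$, the sequence $X_t^2$ has short memory. The property is preserved by sums, products, Hölder continuous maps, and series of lags with geometrically decaying coefficients. It therefore holds for $\sigma_t^2(\theta)$ and for its derivatives at $\theta_0$. By (5), it holds for the supremum and infimum of $\sigma_t^2(\theta)$ over any subset of $\Theta$. These variances are at least $\underline\omega$, so their reciprocals and logarithms have short memory too. By (4), the logarithms have all moments.

### Five lemmas

The lemmas assume A1–A4 and B1–B3. We fix $r\ge2$ with $E|\eta_t|^{r+2}<\infty$, and call a sequence of events *rare* if its probability is $o(n^{-r/2})$.

**Lemma 1.** *If $g_t$ has short memory and $E|g_t|^{k+1}<\infty$ for some $k\ge2$, then for all real $w_t$,*
$$\Big\|\sum_tw_t(g_t-Eg_t)\Big\|_k\le C\Big(\sum_tw_t^2\Big)^{1/2}.$$

**Proof.** This is the projection argument used by Wu (2005). By Hölder's inequality, $\|g_t-g_t^{[j]}\|_k$ decays geometrically. Write
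$$g_t-Eg_t=\sum_{j\ge0}\{E(g_t|\mathcal F_{t-j})-E(g_t|\mathcal F_{t-j-1})\}.$$
For fixed $j$, the summands are martingale differences in $t$. Their norms are at most $2\|g_t-g_t^{[j]}\|_k$, because $E(g_t^{[j]}|\mathcal F_{t-j})=Eg_t$. Apply the inequalities of Burkholder and Minkowski, and sum over $j$. $\Box$

**Lemma 2.** *Let $g_t$ be $\mathcal F_{t-1}$-measurable, with short memory and $E|g_t|^{r+2}<\infty$. Put $S_n=\sum_{T<t\le n}\tau_t(\eta_t^2-1)g_t$. Then $n^{r/2}(|S_n/n|\wedge1)^r$ is uniformly integrable. For $\zeta_t=1$ or $\zeta_t=\eta_t^2$, and every $\varepsilon>0$, the event*
$$\Big|\frac1n\sum_{T<t\le n}\tau_t\zeta_tg_t-Eg_t\Big|>\varepsilon$$
*is rare.*

**Proof.** The terms $\xi_t$ of $S_n$ are martingale differences once the weights are added to the filtration. The sum of their conditional variances is $s_n^2=(\kappa_\eta-1)\sum\tau_t^2g_t^2$. For $M\ge1$ let
$$\Phi(x)=\min(x^{r+1}/M,\ x^r,\ n^{r/2}).$$
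This function is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2x)\le2^{r+1}\Phi(x)$. For such functions, Theorem 21.1 of Burkholder (1973) gives
$$E\Phi(|S_n|/\sqrt n)\le C_r\,E\Phi(s_n/\sqrt n)+C_r\sum_tE\Phi(|\xi_t|/\sqrt n).$$
The first term is at most $C/M$ by Jensen's inequality. For the second, note that
$$n\Phi(x/\sqrt n)\le\min(x^{1+r/2},\ n^{(1-r)/2}x^{r+1}).$$
The variables $|\xi_t|^{1+r/2}$ are uniformly integrable over $n$ and $t$, so the second term tends to zero. Since $\Phi(x)=x^r\wedge n^{r/2}$ for $x>M$, the first assertion follows.

In particular, $\{|S_n|>\varepsilon n\}$ is rare. It remains to treat $\zeta_t=1$. Apply Lemma 1 with $k=r+1$, conditionally on the weights, and use B2 and B3. $\Box$

**Lemma 3.** *(a) The sequence $n^{r/2}(|\nabla Q_n(\theta_0)|\wedge1)^r$ is uniformly integrable, and $\{\|\nabla^2Q_n(\theta_0)-J\|>\varepsilon\}$ is rare for every $\varepsilon>0$.*

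*(b) There is a closed ball $V\subset\operatorname{int}\Theta$ around $\theta_0$ on which, outside a rare event, the third derivatives of $Q_n$ are bounded by $C$ and the eigenvalues of $\nabla^2Q_n$ lie in $[c,C]$.*

*(c) If $\theta\in\Theta$ and $\ell<L(\theta)$, then $\{\inf_BQ_n\le\ell\}$ is rare for some neighborhood $B$ of $\theta$ in $\Theta$.*

*(d) Outside a rare event, $Q_n\ge Q_n(\theta_0)+c$ on $\Theta\setminus V$.*

**Proof.** Take a closed ball in $\operatorname{int}\Theta$ on which each coordinate is within a factor $e^{\pm\delta}$ of its true value. For $i\ge1$, $c_i$ is a polynomial of degree at most $i$ with nonnegative coefficients. On the ball, therefore, $c_i(\theta_0)\le e^{\delta i}c_i(\theta)$, and derivatives of order $k\le3$ satisfy $|\partial^kc_i|\le Ci^kc_i$.

Let $\nu_t$ be the largest $i\geq1$ with $\rho^iX_{t-i}^2>1$, or 0 if there is none. It is almost surely finite by (4). By (5), the lags $i>\nu_t$ contribute at most $C$ to $\sigma_t^2(\theta)$ and to these derivatives. Hence
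$$\frac{\sigma_t^2}{\sigma_t^2(\theta)}\le Ce^{\delta\nu_t},\qquad\frac{|\partial^k\sigma_t^2(\theta)|}{\sigma_t^2(\theta)}\le C(1+\nu_t)^k.$$
Put $s'=s/(r+2)$ and choose $\delta$ with $e^{2\delta}\rho^{s'}<1$. Then
$$W_t=1+\sum_{i\ge1}e^{2\delta i}(\rho^iX_{t-i}^2)^{s'}\ \ge\ e^{2\delta\nu_t}$$
satisfies the hypotheses of Lemma 2, and $|\partial^3l_t|\le C(1+\eta_t^2)W_t$ on the ball. Furthermore,
$$\nabla l_t(\theta_0)=(1-\eta_t^2)d_t,\qquad\nabla^2l_t(\theta_0)=(1-\eta_t^2)\frac{\nabla^2\sigma_t^2(\theta_0)}{\sigma_t^2}+(2\eta_t^2-1)d_td_t^T.$$
The $\mathcal F_{t-1}$-measurable factors here have short memory and are bounded by $CW_t$. Lemma 2 gives (a) and the bound on the third derivatives. Shrinking the ball gives (b).

For (c), let $\overline s_t$ and $\underline s_t$ be the supremum and infimum of $\sigma_t^2(\cdot)$ over $B$. Then
$$\inf_Bl_t\ge\eta_t^2\min(M,\sigma_t^2/\overline s_t)+\log\underline s_t.$$
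The mean of the right side increases to $L(\theta)$ as $M\uparrow\infty$ and $B$ shrinks to $\theta$. Lemma 2 applies to both terms, which proves (c).

For (d), cover the closure of $\Theta\setminus V$ by finitely many neighborhoods from (c), each with $\ell>L(\theta_0)$. Then apply Lemma 2 to $l_t(\theta_0)=\eta_t^2+\log\sigma_t^2$. $\Box$

The effect of the initial values is measured by
$$Y_t=\frac{X_t^2}{\tilde\sigma_t^2(\theta_0)},\qquad D_n=\frac1n\sum_{t\le T}t\,\tau_t(1+Y_t).$$
Put $R_0=\sigma_1^2$ and $R_j=\min(\sigma_1^2,\eta_1^{-2},\dots,\eta_j^{-2})$.

**Lemma 4.** *(a) For any nonnegative initial values and any $j\ge0$, we have $Y_t\le C_j\eta_t^2(1+R_j)$ for all $t>j$.*

*(b) If all initial values equal $v$, then $Y_t\le\eta_t^2+C_tX_t^2/(1+v)$.*

**Proof.** All variances in this proof are taken at $\theta_0$.

Let $p\ge1$ and $j<t\le j+p+q$. Every coordinate of $z_0$ is at most $C\sigma_1^2$, so $\sigma_t^2-\tilde\sigma_t^2\le C\sigma_1^2$. For $1\le i\le j$,
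$$\tilde\sigma_t^2\ge\alpha_{01}\beta_{01}^{t-i-1}X_i^2\ge c\,\sigma_1^2\eta_i^2.$$
Together with $\tilde\sigma_t^2\ge\omega_0$, this gives $\sigma_t^2\le(1+CR_j)\tilde\sigma_t^2$. For larger $t$, both sequences obey the same recursion with nonnegative coefficients. The inequality therefore persists by induction.

Let $p=0$. For $t>q$ we have $\tilde\sigma_t^2=\sigma_t^2$. For $j<t\le q$, put $S=X_0^2+\dots+X_{t-q}^2$. Then $\sigma_t^2-\tilde\sigma_t^2\le CS$, and $\sigma_i^2\ge cS$ for $1\le i\le t$. Thus $\tilde\sigma_t^2\ge cS\eta_i^2$ for $1\le i\le j$, and again $\sigma_t^2\le(1+CR_j)\tilde\sigma_t^2$. This proves (a).

For (b), if $p\ge1$ or $t\le q$, then $\tilde\sigma_t^2\ge(1+v)/C_t$. Otherwise $Y_t=\eta_t^2$. $\Box$

Taking $j=0$ gives
$$D_n\le C(1+\sigma_1^2)\frac Tn\sum_{t\le T}\tau_t(1+\eta_t^2)=o_P(n^{-1/2}). \tag{8}$$

**Lemma 5.** *Under each rule there is a uniformly integrable sequence $\Xi_n$ such that*
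$$|Z_n|^r\le\Xi_n+Cn^{r/2}(D_n\wedge1)^r. \tag{9}$$
*Moreover, with $G_n^*=-\sqrt n\,J^{-1}\nabla Q_n(\theta_0)$,*
$$Z_n=G_n^*+o_P(1),\qquad G_n^*\xrightarrow{d}Z. \tag{10}$$

**Proof.** Let $\theta=\theta_0+h\in V$ and $w_t=\log\{\tilde\sigma_t^2(\theta)/\tilde\sigma_t^2(\theta_0)\}$. The function $\tilde\sigma_t^2$ is a polynomial in $\theta$ of degree at most $t$ with nonnegative coefficients, so $|w_t|\le Ct|h|$. Also,
$$\tilde l_t(\theta)-\tilde l_t(\theta_0)=Y_t(e^{-w_t}-1)+w_t\ge-(1+Y_t)|w_t|.$$
Hence $H_n(\theta)-H_n(\theta_0)\ge-C|h|D_n$.

Work outside the exceptional events of (7) and Lemma 3. If $\hat\theta_n^*=\theta_0+h\in V$, then
$$0\ge c|h|^2-|h|\big(|\nabla Q_n(\theta_0)|+CD_n\big)-2n^{-2}.$$
On all of $\Theta$, (7) gives $H_n(\theta)-H_n(\theta_0)\ge-D_n-2n^{-1/4}$. By Lemma 3(d), $\hat\theta_n^*\notin V$ therefore forces $D_n\ge c$. In both cases,
$$|\hat\theta_n^*-\theta_0|\le C\big(|\nabla Q_n(\theta_0)|+D_n+n^{-1}\big).$$
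Since $\Theta$ is bounded, each term on the right can be truncated at 1, and rare events contribute $o(1)$ to $E|Z_n|^r$. Lemma 3(a) now yields (9).

The conditional covariance of the martingale $\sqrt n\nabla Q_n(\theta_0)$ is $(\kappa_\eta-1)n^{-1}\sum\tau_t^2d_td_t^T$. By Lemma 1 and B3, it tends to $\gamma(\kappa_\eta-1)J$ in probability. The Lindeberg condition holds because the variables $|\tau_t\nabla l_t(\theta_0)|^2$ are uniformly integrable. So $G_n^*\to Z$ in distribution, and $Z_n$ is tight by (8) and (9).

For $|h|\le M/\sqrt n$ and $t\le T$ we have $|w_t|\le1$, so $|H_n(\theta_0+h)-H_n(\theta_0)|\le C|h|D_n$. By (7), (8) and Lemma 3, uniformly in $|x|\le M$,
$$n\{I_n^*(\theta_0+x/\sqrt n)-I_n^*(\theta_0)\}=\tfrac12x^TJx-x^TJG_n^*+o_P(1).$$
Comparing $x=Z_n$ with $x=G_n^*$ proves (10). $\Box$

Inequality (9) also holds for $0<r<2$: raise the case $r=2$ to the power $r/2$.

### Proof of Theorem 1

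**(I.) Only finitely many terms of $D_n$ matter.** By independence and A5,
$$P(1+R_j>x)\le Cx^{-(a+j)/2}\qquad(x>0).$$
Put $\mu=r/2+\min(r,2)/4$. Then $r/2<\mu<r$ and $E|\eta_t|^{2\mu}<\infty$. Fix an integer $j>\max(m,2\mu)$, so that $ER_j^\mu<\infty$.

For $t\le m$, Lemma 4(b) gives $Y_t\le\eta_t^2+C$. Using Lemma 4(a) for $t>j$, we obtain
$$D_n\le C\sum_{t=m+1}^j\frac{\tau_tY_t}n+D_n',\qquad D_n'=\frac{CT}n\sum_{t\le T}\tau_t(1+\eta_t^2)(1+R_j1_{\{t>j\}}). \tag{11}$$
For $t>j$, $\eta_t$ is independent of $R_j$. Therefore
$$E(D_n'\wedge1)^r\le E(D_n')^\mu\le CT^{2\mu+1}n^{-\mu}=o(n^{-r/2}).$$
If $p=0$ and $m\ge q$, then $Y_t=\eta_t^2$ for $t>m$, and the first sum in (11) can be absorbed into $D_n'$.

**(II.) Upper bounds.** If $R\geq0$ and $P(R>x)\le Cx^{-b}$ for all $x>0$, where $0<b<r$, then
$$E(wR\wedge1)^r=\int_0^1rx^{r-1}P(wR>x)\,dx\le Cw^b\qquad(w\ge0). \tag{12}$$
Fix $t$. We have $Y_t\le C\eta_t^2(1+R_{t-1})$. Apply (12) conditionally on $\tau_t$ and $\eta_t$, with $b=\min\{\mu,(a+t-1)/2\}$. This gives
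$$E\big((\tau_tY_t/n)\wedge1\big)^r\le Cn^{-(a+t-1)/2}+o(n^{-r/2}). \tag{13}$$
Hence $E(D_n\wedge1)^r\le Cn^{-r_0/2}+o(n^{-r/2})$, where the first term is absent if $r_0=\infty$. With (9) and (10), this proves (a) and the upper bounds in (b) and (c).

**(III.) If $r_0<\infty$, then $P(\hat\theta_n^*\in\partial\Theta)\ge cn^{-r_0/2}$.** Fix $M_0$ with $P(1\le\eta_0^2\le M_0)>0$. For $M'>M\ge1$, consider the event on which
$$Mn\le\sigma_0^2\le M'n,\qquad1\le\eta_0^2\le M_0,\qquad\eta_i^2\le\frac1{M'n}\quad(1\le i\le m),$$
$$\eta_{m+1}^2\ge1,\qquad\tau_{m+1}\ge\tfrac12,\qquad\sum_t\tau_t\le2n.$$
The conditions on the weights hold with probability bounded away from zero, by the Paley–Zygmund inequality and B3. If $M'/M$ is large enough, A5 and independence show that the whole event has probability at least $c_{M,M'}\,n^{-(a+m)/2}$.

On this event the following bounds hold, with constants that do not depend on $M$ or $M'$. By (6), $X_i^2\le C$ for $1\le i\le m$, so $\tilde\sigma_{m+1}^2\le C$ on $\Theta$. Since $p\ge1$ or $m<q$, we also have $X_{m+1}^2\ge\sigma_{m+1}^2\ge cX_0^2\ge cMn$.

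Now $1\le\partial_\omega\tilde\sigma_t^2\le\tilde\sigma_t^2/\omega$ for every $t\geq1$. Throughout $\Theta$, therefore,
$$\partial_\omega I_n^*\le\frac2{\underline\omega}-\frac{\tau_{m+1}X_{m+1}^2}{n\,\tilde\sigma_{m+1}^4}\le\frac2{\underline\omega}-cM.$$
For large $M$ this is negative, so no interior point is a minimizer.

**(IV.) Lower bounds.** For all $M,\delta>0$ and large $n$,
$$E|Z_n|^r\ge E(|Z_n|\wedge M)^r+(\delta^rn^{r/2}-M^r)\,P(|\hat\theta_n^*-\theta_0|\ge\delta). \tag{14}$$
Take $\delta=\operatorname{dist}(\theta_0,\partial\Theta)$ and use (III.). This gives the lower bound in (c). For (b), let $n\to\infty$ and then $M\to\infty$. $\Box$

### Proof of Theorem 2

**(I.) The bias can be ignored.** By the Cauchy–Schwarz inequality,
$$|EZ_n|\le|E(Z_n;|Z_n|\le M)|+(E|Z_n|^2)^{1/2}P(|Z_n|>M)^{1/2}.$$
The first term tends to zero by (10) and the symmetry of $Z$. Since $\liminf E|Z_n|^2>0$, letting $M\to\infty$ gives
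$$|EZ_n|^2=o(E|Z_n|^2). \tag{15}$$
Theorem 1 with $r=2$ now settles all rules $m\ge0$.

It remains to treat the full-sample rule. Again take $r=2$. Inequality (11) with $m=0$ and inequality (13) remain valid, because they use only Lemma 4(a). They give uniform integrability of $|Z_n|^2$ when $a>2$.

**(II.) The case $a=2$.** Here $EX_t^2=\infty$. Given $M$, choose $M'$ with $E(X_t^2\wedge M')>M$. Lemma 1 applied to $X_t^2\wedge M'$ shows that $\{v_n\le M\}$ is negligible. For fixed $t$, Lemma 4(b) and (12) with $R=\sigma_t^2$ and $b=1$ give
$$E\big((\tau_tY_t/n)\wedge1\big)^2\le\frac C{Mn}+o(1/n),$$
with $C$ independent of $M$. As $M$ is arbitrary, (11) yields $E(D_n\wedge1)^2=o(1/n)$. By (9), $|Z_n|^2$ is uniformly integrable.

**(III.) For $a<2$, the first observation carries a fixed share of $\sum X_t^2$ with probability at least $c/n$.** Write $z_t=A_t\cdots A_2z_1+z_t'$ for $t\ge2$. Then $0\le z_t'\le z_t$, and $z_t'$ depends only on $\eta_2,\dots,\eta_t$. Thus
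$$nv_n\le\Pi|z_1|+\sum_{t=2}^n|z_t'|,\qquad\Pi=1+\sum_{t\ge2}\|A_t\cdots A_2\|.$$
By (4), $\Pi$ is almost surely finite. Since $P(|z_t|>x)\le Cx^{-a/2}$ with $a/2<1$,
$$P\Big(\sum_{t=2}^n|z_t'|>x\Big)\le\frac nx\,E(|z_1|\wedge x)\le Cnx^{-a/2}.$$
For large $M$, the event $\{\Pi\le M,\ \sum_{t=2}^n|z_t'|\le Mn^{2/a}\}$ therefore has probability at least $1/2$. It is independent of
$$\{\sigma_1^2>n^{2/a},\ \eta_1^2\ge1,\ \tau_1\ge\tfrac12\},$$
which has probability at least $c/n$. On the intersection, $|z_1|\le CX_1^2$. Consequently $v_n\ge1$ and $X_1^2\ge cnv_n$.

**(IV.) This moves the estimator by a fixed amount.** Work on that intersection, outside a rare event. On $V$ we have $\tilde\sigma_1^2\le Cv_n$ and $\partial_{\alpha_1}\tilde\sigma_1^2=v_n$. For every $t\geq1$, we also have $0\le\partial_{\alpha_1}\tilde\sigma_t^2\le\tilde\sigma_t^2/\alpha_1$. By (7), for some $c_1>0$,
$$\partial_{\alpha_1}H_n\le Cn^{-1/4}-\frac{\tau_1X_1^2v_n}{n\tilde\sigma_1^4}\le-c_1\quad\text{on }V.$$
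By Lemma 3(a) and (b), for a small fixed $\delta$ we have $|\nabla Q_n|\le c_1/2$ within distance $2\delta$ of $\theta_0$.

Suppose $|\hat\theta_n^*-\theta_0|<\delta$. Increasing $\alpha_1$ by $\delta$ would then lower $I_n^*$ by at least $c_1\delta/2-2n^{-2}>0$, which is impossible. Hence $P(|\hat\theta_n^*-\theta_0|\ge\delta)\ge c/n$. Now (14) and (15) complete the proof. $\Box$

### Proof of Theorem 3

Take $r=2$ and put $b=a/2\le1$.

**(I.) Admissible vectors.** The function $\Psi(u,y)=\min_\Theta F_u$ is concave in $u$, and locally Lipschitz in $u$ and the initial values. Let $\theta$ be a minimizer at $(u,y)$. The smooth function $(u',y')\mapsto L(\theta)+u'/y'^T\theta$ touches $\Psi$ from above at that point. So their derivatives agree whenever those of $\Psi$ exist.

For fixed $y$ and almost every $u$, this gives $1/y^T\theta=\partial_u\Psi$. Hence $y$ is admissible. By Rademacher's theorem, for almost every pair of $u$ and initial values we also have
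$$\partial_{y_i}\Psi=-u\theta_i/(y^T\theta)^2\qquad(i\ge2).$$
These equations determine $\theta$. By Fubini's theorem, all vectors are admissible for almost every choice of initial values.

Choose $\theta'\in\Theta$ by slightly increasing $\omega_0$. Then $L(\theta')<\infty$, and $F_u(\theta')<L(\theta_0)+u/y^T\theta_0$ for all large $u$. This forces $y^T\theta(u)>y^T\theta_0$, so $\Delta(y)>0$.

**(II.) The criterion given a large first observation.** Fix $\varepsilon>0$. Let $B_n=\{X_1^2>\varepsilon n\}$ and $P_n=P(\cdot\,|B_n)$. Since $P(B_n)\sim K(\varepsilon n)^{-b}$, the $P_n$-probability of a rare event tends to zero. Write
$$I_n^*(\theta)=L_n(\theta)+\frac{U_n}{y^T\theta},\qquad U_n=\frac{\tau_1X_1^2}n.$$
We claim the following.

1. If $\ell<L(\theta)$, then $P_n(\inf_BL_n\le\ell)\to0$ for some neighborhood $B$ of $\theta$.
2. If $L(\theta)<\infty$, then $L_n(\theta)\to L(\theta)$ in $P_n$-probability.

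Claim 1 follows from (7) and Lemma 3(c).

For claim 2, first consider $2\le t\le T$. By (6) and $\alpha_1>0$,
$$X_t^2/\tilde\sigma_t^2(\theta)\le C\eta_t^2(1+\eta_{t-1}^{-2}).$$
We have $P(B_n,\ \eta_1^2<n^{-1/2})\le P(\sigma_1^2>\varepsilon n^{3/2})=o(n^{-b})$. The weights and the later innovations are independent of $B_n$. By A5, it follows that $\min_{1\le t\le T}\eta_t^2\ge n^{-1/2}$ with $P_n$-probability tending to one. Together with (7), this shows that the terms $t\le T$ contribute $o_{P_n}(1)$ to $L_n(\theta)$.

For $t>T$, short memory gives $\sum_t\tau_t|l_t(\theta)-l_t(\theta)^{[t-1]}|\le1$ outside a negligible event. The sequence $l_t(\theta)^{[t-1]}$ is independent of $B_n$ and has the same law as $l_t(\theta)$. Its weighted average tends to $L(\theta)$ in probability: apply Lemma 1 to a bounded truncation, and bound the remainder in $L^1$ using $E\tau_t=1$. This proves claim 2.

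**(III.) The contribution of $B_n$.** Under $P_n$, $U_n$ converges in distribution to $\tau\chi$, where $\chi$ is independent of $\tau$ and has density $b\varepsilon^bx^{-1-b}$ on $(\varepsilon,\infty)$.

Suppose that $\theta$ does not minimize $F_u$. Claim 1 at $\theta$ and claim 2 at $\theta(u)$ give an open neighborhood $O$ of $(u,\theta)$ with $P_n((U_n,\hat\theta_n^*)\in O)\to0$. Every weak limit point of $(U_n,\hat\theta_n^*)$ is thus concentrated on the closed set of pairs $(u,\theta)$ for which $\theta$ minimizes $F_u$.

Let $\lambda$ be admissible, and put
$$f_n=\{\lambda^T(\hat\theta_n^*-\theta_0)\}^2,\qquad\phi(u)=\{\lambda^T(\theta(u)-\theta_0)\}^2.$$
The law of $\tau\chi$ is absolutely continuous apart from a possible atom at zero, where the minimizer $\theta_0$ is unique. Since $f_n$ is bounded,
$$n^bE(f_n;B_n)\to Kb\,E\int_\varepsilon^\infty\phi(\tau x)x^{-1-b}\,dx.$$
As $\varepsilon\downarrow0$, the right side increases to $E(\tau^b)\Delta(\lambda)$. This limit is finite by Theorem 1, and $E\tau^b>0$ because $E\tau=1$. So $\Delta(\lambda)<\infty$.

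**(IV.) The contribution of the complement.** Use (9) and (11), with (13) for the terms $t\ge2$. For $t=1$, note that $Y_1\le CX_1^2$ and
$$n^bE\big((\tau_1X_1^2/n)^2;B_n^c\big)\le C\varepsilon^{2-b}.$$
Thus $n^bf_n1_{B_n^c}$ is bounded by a uniformly integrable sequence plus nonnegative variables with mean at most $C\varepsilon^{2-b}$. By (10), it converges in distribution to $(\lambda^TZ)^2$ if $b=1$, and to 0 if $b<1$. Every limit point of its mean is therefore within $C\varepsilon^{2-b}$ of $1_{\{b=1\}}\gamma\lambda^T\Sigma\lambda$.

Adding (III.) and letting $\varepsilon\downarrow0$ proves (3) with $Ef_n$ on the left. By (15) and Theorem 1, the squared bias is $o(n^{-b})$. $\Box$

### Proof of Theorem 4

Let $G_n$ be $G_n^*$ with unit weights. By B2 and B3, $E\tau_1^2\to\gamma$, so $E|G_n^*|^2\to E|Z|^2$. Together with (10), this makes $|G_n^*|^2$ uniformly integrable.

By (8), $nE(D_n^2;\sigma_1^2\le M)\le C_MT^4/n\to0$. By (9), $|Z_n|^21_{\{\sigma_1^2\le M\}}$ is then uniformly integrable. Hence (10) gives
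$$E(|Z_n-G_n^*|^2;\ \sigma_1^2\le M)\to0$$
for every $M$, and so $E^*|Z_n-G_n^*|^2\to0$ in probability. Using (10) also for unit weights, we obtain
$$E^*\big|\sqrt n(\hat\theta_n^*-\hat\theta_n)-(G_n^*-G_n)\big|^2\to0\quad\text{in probability}.$$

It remains to compute the first two moments of $G_n^*-G_n$. The first is $E^*(G_n^*-G_n)=0$. Put $k_n=\operatorname{Cov}(\tau_1,\tau_2)$. By B2 and B3, $\operatorname{Var}(n^{-1}\sum\tau_t)\to0$, so $k_n\to0$. Exchangeability gives
$$E^*(G_n^*-G_n)(G_n^*-G_n)^T=\frac{\operatorname{Var}\tau_1-k_n}n\sum_{T<t\le n}(1-\eta_t^2)^2J^{-1}d_td_t^TJ^{-1}+k_nG_nG_n^T.$$
By the ergodic theorem and the tightness of $G_n$, this tends to $(\gamma-1)\Sigma$ in probability. $\Box$
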